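# Resampling NANCOVA: An Elementary Proof of Asymptotic Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling NANCOVA is a rank-based bootstrap test for factor effects that adjusts for metric or ordinal covariates. Thiel, Sattler, Bathke and Zimmermann showed that it is asymptotically exact. Their proof needs (i) the asymptotic theory of multivariate rank statistics, (ii) a conditional central limit theorem for weighted resampling, (iii) moment calculations for multinomial weights, and (iv) the distribution theory of quadratic forms. We give a short, self-contained proof that invokes none of these results. After a suitable centering, the test statistic and its bootstrap version are the same function of two bounded arrays, and one limit theorem covers both. The dependence among ranks is removed by an exact cancellation within groups and by conditioning between groups. The deepest tool is Lindeberg's central limit theorem for bounded summands. Ties, general contrasts, ranks and pseudo-ranks, and bootstrapping under alternatives are all covered.

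***Keywords:*** analysis of covariance, relative effect, rank transform, ANOVA-type statistic, bootstrap, triangular array

## 1 Introduction

*Nonparametric covariate adjustment* allows baseline information to be used in randomized experiments whose measurements are only ordinal. In the NANCOVA framework of Bathke and Brunner [2], factor effects are tested with an ANOVA-type statistic $A_N$ computed from adjusted rank means. The limiting null distribution of $A_N$ generally depends on unknown covariances. Thiel et al. [10] therefore take critical values from a statistic $A_N^*$ obtained by resampling rank transforms within groups. Their main result [10, Theorem 3] says that the conditional distribution of $A_N^*$ approximates the null distribution of $A_N$ uniformly.

The proof in [10], the only one we know of, treats the two statistics separately. For $A_N$, it imports asymptotic normality and covariance consistency from Munzel and Brunner [8]. For $A_N^*$, it represents the bootstrap by dependent multinomial weights, applies Pauly's conditional central limit theorem [9], and bounds conditional moments of the bootstrap covariance estimator. Both limits are then identified as weighted sums of $\chi^2$ variables. Related rank-based bootstrap tests without covariate adjustment were studied by Friedrich et al. [6] and by Dobler et al. [5]. The latter use empirical processes and the functional delta method.

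In this paper, we replace the two analyses by one. We (i) prove a limit theorem for the ANOVA-type statistic of any bounded array that is close to an independent one, (ii) center the rank transforms so that they form such an array, whether or not the null hypothesis holds, and (iii) apply the limit theorem first to the data and then to the bootstrap sample. The first application supplies the covariance condition needed for the second.

The simplification lies in this reduction, and its ingredients have classical origins. Proving bootstrap consistency along deterministic triangular arrays is the method of Beran [3]; see also [7, Section 15.4]. Step (ii) is a finite-sample form of the asymptotic equivalence theorem for rank statistics [1, 8]. Its splitting into pairs of groups, with a vanishing diagonal term, appears in Brunner et al. [4, Section 3], who quote the two-sample case from earlier work. Here, everything we need about ranks and about the bootstrap is proved.

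**Paper Outline.** Section 2 fixes the model and the statistics. Section 3 states two auxiliary theorems and the main theorem. An example in Section 4 clarifies which null distribution the bootstrap approximates, and Section 5 concludes. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Basic Definitions

The sample $\mathbf X$ consists of independent vectors $\mathbf X_{ik}=(X_{ik}^{(0)},\dots,X_{ik}^{(d)})'$ for groups $i=1,\dots,a$ and subjects $k=1,\dots,n_i$. Component $0$ is the outcome and the others are covariates. We put $N=\sum_i n_i$ and $m=\min_i n_i\ge2$.

Let $c(u)=0,\frac12,1$ for $u<0$, $u=0$, $u>0$, respectively. The normalized distribution function $F_i^{(r)}(x)=\mathbb E\,c(x-X_{ik}^{(r)})$ is assumed not to depend on $k$. Its empirical version is $\widehat F_i^{(r)}(x)=n_i^{-1}\sum_k c(x-X_{ik}^{(r)})$. Joint distributions may vary with $k$, and all distributions may vary with $N$.

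**Rank Transforms and Relative Effects.** Take deterministic weights $\nu_j\ge0$ with sum one, such as $n_j/N$ for ranks or $1/a$ for pseudo-ranks. With $H^{(r)}=\sum_j\nu_jF_j^{(r)}$ and $\widehat H^{(r)}=\sum_j\nu_j\widehat F_j^{(r)}$, let

$$
Y_{ik}^{(r)}=H^{(r)}(X_{ik}^{(r)}),\quad
\widehat Y_{ik}^{(r)}=\widehat H^{(r)}(X_{ik}^{(r)}),\quad
q_i^{(r)}=\int H^{(r)}dF_i^{(r)},\quad
\widehat q_i^{\,(r)}=\int \widehat H^{(r)}d\widehat F_i^{(r)}.
$$

Bold symbols such as $\mathbf Y_{ik}$ and $\mathbf q_i$ collect the components $r=0,\dots,d$. An *array* is a family $\mathbf U=(\mathbf U_{ik})$ of vectors in $\mathbb R^{d+1}$, indexed like the sample. Its group means $\bar{\mathbf U}_i$ are stacked into $\bar{\mathbf U}\in\mathbb R^{a(d+1)}$.

**Null Hypothesis.** Let $\mathbf F^{(r)}=(F_1^{(r)},\dots,F_a^{(r)})'$, and let $\mathbf K\ne\mathbf 0$ be a matrix with $\mathbf K\mathbf 1_a=\mathbf 0$. The hypothesis is $\mathcal H_0:\mathbf K\mathbf F^{(0)}=\mathbf 0$. The orthogonal projection $\mathbf T=\mathbf K'(\mathbf K\mathbf K')^-\mathbf K$ is nonzero and satisfies $\mathbf T\mathbf 1_a=\mathbf 0$. Under $\mathcal H_0$, it also satisfies $\mathbf T\mathbf F^{(0)}=\mathbf 0$.

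### 2.2 Technical Assumptions

We work under the assumptions of [10]. All limits refer to $N\to\infty$.

- **(A1)** $F_1^{(r)}=\dots=F_a^{(r)}$ for $r=1,\dots,d$.
- **(A2)** $n_i/N\to\kappa_i\in(0,1)$ for every $i$.
- **(A3)** $\mathbf S_N:=\operatorname{Cov}(\sqrt N\,\bar{\mathbf Y})\to\mathbf S$.
- **(A4)** The eigenvalues of $\mathbf S_N$ are bounded below by a constant $\lambda_0>0$.

By independence, $\mathbf S=\bigoplus_i\mathbf S_i$ is block diagonal. By (A4), it is positive definite.

### 2.3 Covariate Adjustment and Test Statistics

For any array $\mathbf U$, define

$$
\mathbf S_i(\mathbf U)=\frac{N}{n_i(n_i-1)}\sum_{k=1}^{n_i}(\mathbf U_{ik}-\bar{\mathbf U}_i)(\mathbf U_{ik}-\bar{\mathbf U}_i)',
$$

$$
\mathbf S(\mathbf U)=\bigoplus_{i=1}^a\mathbf S_i(\mathbf U),\qquad
\mathbf C(\mathbf U)=\sum_{i=1}^a\frac{n_i(n_i-1)}{N^2}\,\mathbf S_i(\mathbf U).
\tag{1}
$$

These matrices are unchanged if each group is shifted by a vector of its own.

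Given a square matrix $\mathbf M$ of order $a(d+1)$ and a matrix $\mathbf C=[C^{(rs)}]_{r,s=0}^d$, form successively

$$
\boldsymbol\gamma=\big([C^{(rs)}]_{r,s=1}^d\big)^{-1}(C^{(01)},\dots,C^{(0d)})',\qquad
\boldsymbol\Gamma=\mathbf I_a\otimes(1,-\boldsymbol\gamma'),\qquad
\boldsymbol\Sigma=\boldsymbol\Gamma\mathbf M\boldsymbol\Gamma',
$$

$$
f=\frac{\operatorname{tr}(\mathbf T\boldsymbol\Sigma)^2}{\operatorname{tr}(\mathbf T\boldsymbol\Sigma\mathbf T\boldsymbol\Sigma)},\qquad
\mathbf Q(\mathbf M,\mathbf C)=\frac{f}{\operatorname{tr}(\mathbf T\boldsymbol\Sigma)}\,\boldsymbol\Gamma'\mathbf T\boldsymbol\Gamma .
\tag{2}
$$

If the inverse does not exist or a denominator vanishes, we set $\mathbf Q=\mathbf 0$. The proofs show that this convention is asymptotically irrelevant. The ANOVA-type statistic of $\mathbf U$ is

$$
A(\mathbf U)=N\,\bar{\mathbf U}'\,\mathbf Q\big(\mathbf S(\mathbf U),\mathbf C(\mathbf U)\big)\,\bar{\mathbf U}.
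\tag{3}
$$

Given $\mathbf X$, draw all $\mathbf Y_{ik}^*$ independently, with $\mathbf Y_{ik}^*$ chosen uniformly from the list $\widehat{\mathbf Y}_{i1},\dots,\widehat{\mathbf Y}_{in_i}$. With $\mathbf e=(0,\frac12,\dots,\frac12)'$, the two statistics of [10, equations (11) and (22)] are exactly

$$
A_N=A\big((\widehat{\mathbf Y}_{ik}-\mathbf e)_{i,k}\big),\qquad
A_N^*=A(\mathbf W^*),\quad\text{where }\mathbf W_{ik}^*=\mathbf Y_{ik}^*-\widehat{\mathbf q}_i.
\tag{4}
$$

## 3 Asymptotic Exactness of Resampling NANCOVA

This section states the three steps of the argument. Their proofs follow in Appendix A.

**Motivation.** The bootstrap evaluates $\widehat H^{(r)}$ at a draw from $\widehat F_i^{(r)}$ and subtracts $\int\widehat H^{(r)}d\widehat F_i^{(r)}$. We treat the data in the same way. They are drawn from $F_i^{(r)}$, so we put

$$
W_{ik}^{(r)}=\widehat H^{(r)}(X_{ik}^{(r)})-\int\widehat H^{(r)}dF_i^{(r)}.
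\tag{5}
$$

This random centering leaves $A_N$ unchanged under the null hypothesis. It also absorbs the leading error caused by estimating $H^{(r)}$, so that $\mathbf W$ behaves like an independent array.

**Nearly Independent Arrays.** For positive definite $\mathbf S=\bigoplus_i\mathbf S_i$, let $G_{\mathbf S}$ be the distribution function of

$$
\mathbf Z'\,\mathbf Q\Big(\mathbf S,\sum_i\kappa_i^2\mathbf S_i\Big)\,\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\mathbf S).
$$

**Theorem 1.** *Assume (A2). For each $N$, let $\mathbf U$ and $\mathbf V$ be random arrays with entries in $[-1,1]$ such that*

*(i) the $\mathbf V_{ik}$ are independent and centered, and $\operatorname{Cov}(\sqrt N\,\bar{\mathbf V})$ tends to a positive definite matrix $\mathbf S$;*

*(ii) $\max_{i,k,r}\mathbb E|U_{ik}^{(r)}-V_{ik}^{(r)}|\to0$ and $\sqrt N(\bar{\mathbf U}-\bar{\mathbf V})\xrightarrow{P}\mathbf 0$.*

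*Then $G_{\mathbf S}$ is continuous,*

$$
\mathbf S(\mathbf U)\xrightarrow{P}\mathbf S,\qquad\text{and}\qquad
\sup_{x\in\mathbb R}\big|P(A(\mathbf U)\le x)-G_{\mathbf S}(x)\big|\to0 .
$$

**Centered Rank Transforms.** The next bounds give condition (ii) for the array (5). They require neither $\mathcal H_0$ nor (A1)–(A4). We write $\|\xi\|_2=(\mathbb E\,\xi^2)^{1/2}$.

**Theorem 2.** *Let $\mathbf V_{ik}=\mathbf Y_{ik}-\mathbf q_i$. For all $i,k,r$,*

$$
\big\|W_{ik}^{(r)}-V_{ik}^{(r)}\big\|_2\le\frac2{\sqrt m},\qquad
\big\|\bar W_i^{(r)}-\bar V_i^{(r)}\big\|_2\le\frac2m .
$$

**Resampling Test.** Applying Theorem 1 to $\mathbf W$ and then to $\mathbf W^*$ gives the main result. Statement (8) is Theorem 3 of Thiel et al. [10].

**Theorem 3.** *Assume (A1)–(A4). Under $\mathcal H_0$,*

$$
\sup_{x\in\mathbb R}\big|P(A_N\le x)-G_{\mathbf S}(x)\big|\to0 .
\tag{6}
$$

*Whether or not $\mathcal H_0$ holds,*

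$$
\varepsilon_N:=\sup_{x\in\mathbb R}\big|P(A_N^*\le x\mid\mathbf X)-G_{\mathbf S}(x)\big|\xrightarrow{P}0 .
\tag{7}
$$

*Consequently,*

$$
\sup_{x\in\mathbb R}\big|P(A_N^*\le x\mid\mathbf X)-P_{\mathcal H_0}(A_N\le x)\big|\xrightarrow{P}0 .
\tag{8}
$$

*Moreover, if $c_N^*$ is the conditional $(1-\alpha)$-quantile of $A_N^*$, with $0<\alpha<1$, then $P(A_N>c_N^*)\to\alpha$ under $\mathcal H_0$.*

In (8), $P_{\mathcal H_0}$ is any null model satisfying (A1)–(A4) with the same limit $\mathbf S$ as the data. In particular, it can be the law of the data when $\mathcal H_0$ is true. This is also its meaning in the proof in [10], where one matrix $\mathbf S$ determines both limits.

## 4 Example

If $\mathbf T=\mathbf t\mathbf t'$ has rank one, as in every two-group design, then $G_{\mathbf S}$ is the law of $(\mathbf t'\boldsymbol\Gamma\mathbf Z)^2/(\mathbf t'\boldsymbol\Sigma\mathbf t)$. This is $\chi_1^2$ for every $\mathbf S$, so (8) holds for every null model satisfying (A1)–(A4).

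In general, the common $\mathbf S$ cannot be dropped. Take three groups of equal size, $d=1$, $\mathbf T=\mathbf I_3-\frac13\mathbf 1_3\mathbf 1_3'$, and all marginals uniform on $(0,1)$. Let outcome and covariate have correlation $\varrho\in[0,1)$ in group 1 and be independent in the other groups. Then $\mathcal H_0$ and (A1)–(A4) hold, and in the limit

$$
\gamma=\frac\varrho3,\qquad
4\boldsymbol\Sigma=\operatorname{diag}\Big(1-\frac{5\varrho^2}9,\;1+\frac{\varrho^2}9,\;1+\frac{\varrho^2}9\Big).
$$

The nonzero eigenvalues of $4\mathbf T\boldsymbol\Sigma\mathbf T$ are $\lambda_1=1+\varrho^2/9$ and $\lambda_2=1-\varrho^2/3$. The mean of $G_{\mathbf S}$ is $f=(\lambda_1+\lambda_2)^2/(\lambda_1^2+\lambda_2^2)$, which equals $2$ if and only if $\varrho=0$. Thus two null models can have different limits, and no bootstrap distribution can approximate both.

## 5 Conclusion

We have proved the main theorem of [10] under its original assumptions, using only textbook probability.

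**Mathematical Foundation.** The two proofs compare as follows.

| Step | Proof in [10] | Present proof |
|---|---|---|
| Dependence among ranks | Quoted from [8] | Proved in Theorem 2 |
| Consistency of the covariance estimator | Quoted from [8] | Proved in Theorem 1 |
| Bootstrap normality | Conditional limit theorem of [9] | Theorem 1 again |
| Consistency of bootstrap estimators | Multinomial moment calculations | Theorem 1 again |
| Equality of the limits | Weighted $\chi^2$ representations | Both are $G_{\mathbf S}$ by construction |

**Wild Bootstrap.** The proof uses only that, given $\mathbf X$, the $\mathbf W_{ik}^*$ are independent and centered, have entries in $[-1,1]$, and satisfy (10) below. Theorem 3 therefore also holds for $\mathbf W_{ik}^*=\eta_{ik}(\widehat{\mathbf Y}_{ik}-\widehat{\mathbf q}_i)$, where the $\eta_{ik}$ are independent Rademacher signs, independent of $\mathbf X$.

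## A Proofs

Besides Slutsky's lemma and the continuous mapping theorem, we use three standard facts.

- *Lindeberg's theorem* [11, Proposition 2.27]. A sum of independent centered vectors, each of norm at most $\delta_N\to0$, converges in distribution to $\mathcal N(\mathbf 0,\mathbf S)$ if its covariance matrix tends to $\mathbf S$.
- *Pólya's theorem* [11, Lemma 2.11]. Weak convergence of distribution functions to a continuous distribution function is uniform.
- *The subsequence criterion.* A sequence converges in probability if and only if every subsequence has a further subsequence converging almost surely to the same limit.

### A.1 Proof for Theorem 1

**Means.** The vector $\sqrt N\,\bar{\mathbf V}$ is a sum of $N$ independent centered vectors of norm at most $\sqrt{N(d+1)}/m$, which tends to zero by (A2). Lindeberg's theorem and (ii) give $\sqrt N\,\bar{\mathbf U}\xrightarrow{d}\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf S)$.

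**Covariances.** Write

$$
\mathbf S_i(\mathbf U)=\frac N{n_i-1}\Big(\frac1{n_i}\sum_k\mathbf U_{ik}\mathbf U_{ik}'-\bar{\mathbf U}_i\bar{\mathbf U}_i'\Big).
$$

The factor in front is bounded, and $\bar{\mathbf U}_i\xrightarrow{P}\mathbf 0$. Replacing $\mathbf U_{ik}\mathbf U_{ik}'$ by $\mathbf V_{ik}\mathbf V_{ik}'$ changes the average by $o_P(1)$. This follows from (ii), since $|u_1u_2-v_1v_2|\le|u_1-v_1|+|u_2-v_2|$ on $[-1,1]$. Each entry of the new average has variance at most $1/n_i$, so we may replace it by its expectation. Hence

$$
\mathbf S_i(\mathbf U)=\frac{n_i}{n_i-1}\operatorname{Cov}(\sqrt N\,\bar{\mathbf V}_i)+o_P(1)\xrightarrow{P}\mathbf S_i .
$$

By (1), also $\mathbf C(\mathbf U)\xrightarrow{P}\mathbf C:=\sum_i\kappa_i^2\mathbf S_i$.

**Continuous Mapping.** Consider (2) at the point $(\mathbf S,\mathbf C)$. The inverse exists because $\mathbf C$ is positive definite. Since $\boldsymbol\Gamma$ has full row rank, $\boldsymbol\Sigma$ is positive definite, and $\mathbf B=\mathbf T\boldsymbol\Sigma\mathbf T$ is nonzero and positive semidefinite. The denominators in (2) equal $\operatorname{tr}(\mathbf B^2)$ and $\operatorname{tr}(\mathbf B)$, so they are positive. The rational map $\mathbf Q$ is therefore continuous at $(\mathbf S,\mathbf C)$, and (3) yields

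$$
A(\mathbf U)\xrightarrow{d}\mathbf Z'\mathbf Q(\mathbf S,\mathbf C)\mathbf Z .
$$

The limit is a positive multiple of $|\mathbf T\boldsymbol\Gamma\mathbf Z|^2$, a nonconstant polynomial in $\mathbf Z$. Its level sets are Lebesgue null and $\mathbf Z$ has a density, so $G_{\mathbf S}$ is continuous. Pólya's theorem completes the proof. ∎

### A.2 Proof for Theorem 2

Fix $i$ and $r$, and omit the superscript $r$. With $\Delta_j=\widehat F_j-F_j$,

$$
W_{ik}-V_{ik}=\sum_j\nu_jD_{jk},\qquad D_{jk}=\Delta_j(X_{ik})-\int\Delta_j\,dF_i .
$$

This is a convex combination, so it suffices to prove the two bounds for $D_{jk}$ and $\bar D_j=n_i^{-1}\sum_kD_{jk}$, for each $j$.

**Single Terms.** For fixed $x$, $\Delta_j(x)$ is the average of the $n_j$ independent centered terms $c(x-X_{j\ell})-F_j(x)\in[-1,1]$. Thus $\mathbb E\,\Delta_j(x)^2\le1/m$, and Jensen's inequality gives $\mathbb E(\int\Delta_j\,dF_i)^2\le1/m$.

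Now put $x=X_{ik}$ and condition on $X_{ik}$. The terms remain independent, and at most one of them fails to be centered. All mixed products still have mean zero, so $\mathbb E\,\Delta_j(X_{ik})^2\le1/m$. Therefore

$$
\|D_{jk}\|_2\le2/\sqrt m .
\tag{9}
$$

**Means for $j\neq i$.** Given the observations in group $j$, the variables $D_{j1},\dots,D_{jn_i}$ are independent and centered. They are therefore orthogonal, and (9) gives $\|\bar D_j\|_2\le2/\sqrt{mn_i}\le2/m$.

**The Mean for $j=i$.** Integrating the identity $c(x-y)+c(y-x)=1$ shows that $\int F\,dG+\int G\,dF=1$ for any normalized distribution functions $F$ and $G$. Hence

$$
\bar D_i=\int\widehat F_i\,d\widehat F_i-\Big(\int F_i\,d\widehat F_i+\int\widehat F_i\,dF_i\Big)+\int F_i\,dF_i=\tfrac12-1+\tfrac12=0 .
$$

This proves both bounds. ∎

### A.3 Proof for Theorem 3

**The Data.** Take $\mathbf U=\mathbf W$ and $\mathbf V_{ik}=\mathbf Y_{ik}-\mathbf q_i$ in Theorem 1. Every entry is a difference of two numbers in $[0,1]$. Condition (i) follows from independence, (A3) and (A4). Condition (ii) follows from Theorem 2 and (A2). Thus, whether or not $\mathcal H_0$ holds, $\mathbf S(\mathbf W)\xrightarrow{P}\mathbf S$ and the distribution function of $A(\mathbf W)$ tends uniformly to $G_{\mathbf S}$.

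By (5), $\widehat{\mathbf Y}_{ik}-\mathbf e=\mathbf W_{ik}+\mathbf b_i$, where $b_i^{(r)}=\int\widehat H^{(r)}dF_i^{(r)}-e^{(r)}$. Under $\mathcal H_0$ and (A1), we have $\mathbf T\mathbf F^{(r)}=\mathbf 0$ for all $r=0,\dots,d$, and so

$$
\mathbf T\,(b_1^{(r)},\dots,b_a^{(r)})'=\int\widehat H^{(r)}\,d(\mathbf T\mathbf F^{(r)})-e^{(r)}\mathbf T\mathbf 1_a=\mathbf 0 .
$$

For the stacked vector $\mathbf b$ and any $\boldsymbol\gamma$, the vector $\mathbf T\boldsymbol\Gamma\mathbf b$ is a linear combination of these vectors, so it vanishes. The shifts $\mathbf b_i$ also leave (1) unchanged. Hence $A_N=A(\mathbf W)$, which proves (6).

**The Bootstrap Sample.** Given $\mathbf X$, the $\mathbf W_{ik}^*$ are independent and centered, with entries in $[-1,1]$. Each has covariance matrix $n_i^{-1}\sum_\ell(\widehat{\mathbf Y}_{i\ell}-\widehat{\mathbf q}_i)(\widehat{\mathbf Y}_{i\ell}-\widehat{\mathbf q}_i)'$. Since $\widehat{\mathbf Y}_{i\ell}-\widehat{\mathbf q}_i=\mathbf W_{i\ell}-\bar{\mathbf W}_i$,

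$$
\operatorname{Cov}\big(\sqrt N\,\bar{\mathbf W}^*\mid\mathbf X\big)=\bigoplus_i\frac{n_i-1}{n_i}\,\mathbf S_i(\mathbf W)\xrightarrow{P}\mathbf S .
\tag{10}
$$

Every subsequence has a further subsequence along which the convergence in (10) is almost sure. Fix a realization of the data for which it holds. Along this subsequence, Theorem 1 applies to the conditional laws with $\mathbf U=\mathbf V=\mathbf W^*$, condition (ii) being trivial. It gives $\varepsilon_N\to0$. The subsequence criterion proves (7), and (8) follows from (6) and (7) by the triangle inequality.

**The Level.** The conditional distribution function of $A_N^*$ is at most $1-\alpha$ to the left of $c_N^*$ and at least $1-\alpha$ at $c_N^*$. Continuity of $G_{\mathbf S}$ therefore gives $|G_{\mathbf S}(c_N^*)-(1-\alpha)|\le\varepsilon_N$. Under $\mathcal H_0$, it follows from (6) and (7) that

$$
L_N=G_{\mathbf S}(A_N)-G_{\mathbf S}(c_N^*)
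$$

converges in distribution to the uniform law on $(\alpha-1,\alpha)$. Since $\{L_N>0\}\subseteq\{A_N>c_N^*\}\subseteq\{L_N\ge0\}$, the rejection probability tends to $\alpha$. ∎

## References

[1] M. G. Akritas, S. F. Arnold and E. Brunner. Nonparametric hypotheses and rank statistics for unbalanced factorial designs. *Journal of the American Statistical Association* 92 (1997), 258–265.

[2] A. C. Bathke and E. Brunner. A nonparametric alternative to analysis of covariance. In *Recent Advances and Trends in Nonparametric Statistics*. Elsevier, 2003, 109–120.

[3] R. Beran. Bootstrap methods in statistics. *Jahresbericht der Deutschen Mathematiker-Vereinigung* 86 (1984), 14–30.

[4] E. Brunner, F. Konietschke, M. Pauly and M. L. Puri. Rank-based procedures in factorial designs: hypotheses about non-parametric treatment effects. *Journal of the Royal Statistical Society, Series B* 79 (2017), 1463–1485. arXiv:1606.03973.

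[5] D. Dobler, S. Friedrich and M. Pauly. Nonparametric MANOVA in Mann-Whitney effects. arXiv:1712.06983, 2017.

[6] S. Friedrich, F. Konietschke and M. Pauly. A wild bootstrap approach for nonparametric repeated measurements. *Computational Statistics & Data Analysis* 113 (2017), 38–52.

[7] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd edition. Springer, 2005.

[8] U. Munzel and E. Brunner. Nonparametric methods in multivariate factorial designs. *Journal of Statistical Planning and Inference* 88 (2000), 117–132.

[9] M. Pauly. Weighted resampling of martingale difference arrays with applications. *Electronic Journal of Statistics* 5 (2011), 41–52.

[10] K. E. Thiel, P. Sattler, A. C. Bathke and G. Zimmermann. Resampling NANCOVA: Nonparametric analysis of covariance in small samples. arXiv:2412.17513, 2024.

[11] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
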